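# DeCRL: Achieving the Optimal Speedup in Personalized Decentralized Learning with Shared Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized decentralized methods train one representation for all $N$ workers and a private head for each. We determine how much faster $N$ workers can learn the representation than one worker can. The losses are non-convex with strongly convex heads, and the stochastic gradients have bounded variance. Let $s\in[1,3]$ be the order of smoothness, so that $s=1$ means a Lipschitz gradient and $s=2$ a Lipschitz Hessian. For $N$ polynomial in $1/\epsilon$, the optimal number of rounds to reach an $\epsilon$-stationary representation is, up to a factor $\epsilon^{-o(1)}$,
$$\frac{\epsilon^{-3-1/s}}{N}+\epsilon^{-1-3/s}.$$
The best possible speedup is therefore $\min\{N,\epsilon^{-2+2/s}\}$. The upper bound comes from DeCRL, a decentralized first-order algorithm that removes the bias of fitted heads to any order. The lower bound holds for all randomized algorithms with unlimited communication, even when all workers agree on the value of every representation.

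## 1 Introduction

A main argument for decentralized learning is *linear speedup*: $N$ workers training one model need $N$ times fewer rounds than a single worker (Lian et al. 2017). With heterogeneous data, it is often better to share only a representation $\phi$ and give worker $i$ its own head $\theta_i$ (Collins et al. 2021). Xiong et al. (2024) brought this model to decentralized networks with non-linear representations. They posed the problem
$$\min_{\phi}\ \Phi(\phi):=\frac1N\sum_{i=1}^N\min_{\theta_i}F_i(\phi,\theta_i),\tag{1}$$
and gave a rate of $O(1/\sqrt{NK})$ after $K$ rounds for their algorithm DePRL.

That rate concerns a criterion that does not control $\nabla\Phi$ (Remark 1). Analyses that do control it contain a noise term that does not decrease with $N$ (Chen et al. 2023; Niu et al. 2023). The difficulty is that each head is fitted from one worker's samples. Its error biases that worker's representation gradient, and averaging over workers does not remove bias. This leaves the following question.

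*What is the largest speedup that any algorithm can achieve on problem (1), and how many workers can it put to use?*

We show that the answer is determined by the smoothness of the losses.

| Smoothness | Optimal rounds | Optimal speedup |
|---|---|---|
| Lipschitz gradient ($s=1$) | $\epsilon^{-4}$ | $1$ |
| Lipschitz Hessian ($s=2$) | $\epsilon^{-7/2}/N+\epsilon^{-5/2}$ | $\min\{N,\epsilon^{-1}\}$ |
| Lipschitz third derivative ($s=3$) | $\epsilon^{-10/3}/N+\epsilon^{-2}$ | $\min\{N,\epsilon^{-4/3}\}$ |
| Any real $s\in[1,3]$ | $\epsilon^{-3-1/s}/N+\epsilon^{-1-3/s}$ | $\min\{N,\epsilon^{-2+2/s}\}$ |

Our contributions are as follows.

• **DeCRL Algorithm.** For every $s>1$, a worker can use $\tilde O(r^{-2})$ stochastic gradients to estimate the representation gradient at its optimal head with bias $O(r^s)$. DeCRL combines such estimates over many radii $r$. It needs no Hessian oracle, no sample reuse and no noise moments beyond the second.

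• **Matching Lower Bound.** For every $s>1$, polynomially many workers cannot improve the exponent of $\epsilon^{-1-3/s}$. For $s<3$ this separates personalized learning from learning a single model, which $\epsilon^{-2}$ workers accomplish in $O(\epsilon^{-2})$ rounds.

• **The Standard Assumptions.** At $s=1$, which is the setting of Xiong et al., the complexity is $\Theta(\epsilon^{-4})$ for every $N$, with no subpolynomial loss.

## 2 System Model and Problem Formulation

**Notation.** We use Euclidean and operator norms, and $D^k$ is the $k$-th derivative. Write $s=p+\nu$ with $p=\lceil s\rceil-1$ and $\nu\in(0,1]$. Let $[F]_s$ be the maximum of $\sup\|D^kF\|$ over $2\le k\le p+1$ and the $\nu$-Hölder constant of $D^{p+1}F$. Constants $C$ never depend on $N$, $\epsilon$ or the dimensions. The notation $\tilde O$ hides powers of $\log(1/\epsilon)$, and $\epsilon$ is always sufficiently small.

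**Decentralized Learning.** The workers form a connected undirected graph with diameter at most $D_{\mathcal G}$, where $D_{\mathcal G}\ge1$. In one *round*, each worker $i$ chooses a point $(\phi,\theta)$, receives a stochastic gradient of $F_i$ there from a fresh independent sample, and exchanges messages with its neighbors. An iteration of DePRL with $\tau$ head updates takes $\tau+1$ rounds.

**Personalization via a Shared Representation.** Let $\theta_i^*(\phi)$ minimize $F_i(\phi,\cdot)$, and put $\Phi_i(\phi)=F_i(\phi,\theta_i^*(\phi))$. Thus $\Phi_i(\phi)$ is the loss that worker $i$ can reach with representation $\phi$, and $\Phi=\frac1N\sum_i\Phi_i$.

## 3 DeCRL Algorithm

Let $s>1$, and let $L$ be the smoothness constant of Section 4.2. The algorithm has a step size $\beta$, a small constant $r_0$ and a large constant $C_1$. For a radius $r\in[\beta,r_0]$, set
$$\tau=\lceil C_1\log(1/\beta)\rceil,\qquad b=\lceil C_1/r^2\rceil .$$
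Let $\Lambda_0,\dots,\Lambda_p$ be the Lagrange basis polynomials for the nodes $0,\dots,p$. In the first two steps, a worker holds $\phi$ fixed, and $\bar g(\theta)$ denotes the mean of $b$ fresh stochastic gradients at $(\phi,\theta)$.

**Local Head Update.** The worker makes $\tau$ independent runs of $\theta\leftarrow\theta-\bar g_\theta(\theta)/L$, each of $\tau$ steps from $0$. It selects an endpoint $\theta_0$ that is within $2r/3$ of more than half of the endpoints. If there is none, it selects any endpoint.

**Local Gradient Correction.** Put $\hat D^0=\bar g(\theta_0)$. For $1\le k\le p$, define
$$\hat D^k[v_1,\dots,v_k]=\frac{\prod_l\|v_l\|}{r^k}\sum_{j\in\{0,\dots,p\}^k}\Big(\prod_l\Lambda_{j_l}'(0)\Big)\,\bar g\Big(\theta_0+r\sum_l j_l\frac{v_l}{\|v_l\|}\Big),\tag{2}$$
with value $0$ if some $v_l=0$. Subscripts $\phi$ and $\theta$ denote the two components. The routine $\mathrm{Solve}(u)$ returns $V_\tau$, where
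$$V_0=0,\qquad V_{t+1}=V_t-\big(\hat D^1_\theta[V_t]-u\big)/L.$$
Starting from $E_1=0$, define for $a=1,\dots,p$
$$E_{a+1}=-\mathrm{Solve}\Big(\hat D^0_\theta+\sum_{k=2}^p\frac1{k!}\hat D^k_\theta\big[E_a^{(1)},\dots,E_a^{(k)}\big]\Big).\tag{3}$$
Superscripts denote copies that are independent given $\theta_0$. The worker computes
$$Y=\sum_{k=0}^p\frac1{k!}\hat D^k_\phi\big[E_{p+1}^{(1)},\dots,E_{p+1}^{(k)}\big]\tag{4}$$
and projects it onto the ball of radius $\beta^{-2}$ about the origin.

**Global Representation Update.** In $\mathrm{Grad}(\phi,r,B)$, every worker repeats the two steps above $B$ times independently, and the network averages all $NB$ results. Summing along a breadth-first spanning tree and sending the result back takes at most $2D_{\mathcal G}$ rounds. Heads are never transmitted.

> **Algorithm 1: DeCRL**
>
> Set $\phi_0=0$ and $T=\lceil\beta^{-2}\rceil$. Let $J$ be the least power of two with $J\ge\beta^{1/s-1}$. For $k=0,\dots,T-1$:
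>
> 1. Set $\iota=\gcd(k,J)$, $r=r_0\,\iota^{-1/(s-1)}$ and $B=\lceil\iota^2/N\rceil$.
> 2. If $\iota=J$, set $v_k=\mathrm{Grad}(\phi_k,r,B)$.
> 3. Otherwise write $\phi_k-\phi_{k-\iota}=\delta u$ with $\delta\ge0$ and $\|u\|=1$, and set
> $$v_k=v_{k-\iota}+\sum_{j=0}^p\big(\Lambda_j(\delta/r)-\Lambda_j(0)\big)\,\mathrm{Grad}(\phi_{k-\iota}+jru,\,r,\,B).$$
> 4. Set $\phi_{k+1}=\phi_k-\beta v_k/\|v_k\|$, with no step if $v_k=0$.
>
> Output a uniformly random point among $\phi_0,\dots,\phi_{T-1}$.

## 4 Convergence Analysis

### 4.1 $\epsilon$-Approximation Solution

A random output $\hat\phi$ is an *$\epsilon$-approximation solution* of (1) if $\mathbb E\|\nabla\Phi(\hat\phi)\|\le\epsilon$. The algorithm does not have to output any heads.

**Remark 1.** The criterion of Xiong et al. evaluates the representation gradient at the current heads. It includes the head gradients only after averaging them over workers, and their step sizes give this term the weight $1/\sqrt N$. It can be small while every head is far from optimal. Our lower bounds concern (1) itself and do not contradict a rate for that criterion.

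### 4.2 Assumptions

Fix $s\ge1$, $L>\mu>0$ and $\sigma,\Delta>0$.

**Assumption 1 (Smoothness and Strongly Convex Heads).** Each loss satisfies $[F_i]_s\le L$, and $F_i(\phi,\cdot)$ is $\mu$-strongly convex for all $\phi$.

**Assumption 2 (Stochastic Gradients).** The stochastic gradients are unbiased and have variance at most $\sigma^2$.

**Assumption 3 (Initialization).** We have $\Phi(0)-\inf\Phi\le\Delta$ and $\|\nabla F_i(0,0)\|\le\Delta$ for all $i$.

Strong convexity holds, for example, for a regularized linear last layer with a convex loss.

Let $K_s^*(N,\epsilon)$ be the least number of rounds in which some randomized algorithm on the complete graph finds an $\epsilon$-approximation solution of every such instance, in every dimension. Lower bounds on $K_s^*$ apply to all graphs and to methods with a server.

### 4.3 Convergence Analysis for DeCRL and Its Optimality

**Theorem 1.** *Let $s>1$ and $\beta=\epsilon/(C\log(1/\epsilon))$ for a large enough $C$. Under Assumptions 1–3, DeCRL finds an $\epsilon$-approximation solution in*
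$$\tilde O\Big(\frac{\epsilon^{-3-1/s}}N+\epsilon^{-1-3/s}+D_{\mathcal G}\,\epsilon^{-2}\Big)\ \text{rounds}.$$

The first term is the cost of averaging noise. The second is the cost of the heads, and the third covers the descent steps and communication. The next theorem shows that the first two are necessary.

**Theorem 2.** *Fix $s>1$ and $\alpha,\gamma>0$. For all $N\le\epsilon^{-\alpha}$,*
$$K_s^*(N,\epsilon)=\Omega\Big(\frac{\epsilon^{-3-1/s}}N+\epsilon^{-1-3/s+\gamma}\Big).$$
*This holds even on instances with $\Phi_1=\dots=\Phi_N$.*

**Theorem 3.** *We have $K_1^*(N,\epsilon)=\Theta(\epsilon^{-4})$ uniformly over all $N\ge1$. For any fixed $\varsigma>0$, the lower bound also holds under the bounded variability assumption of Xiong et al.:*
$$\frac1N\sum_i\Big\|\nabla_\phi F_i(\phi,\theta_i)-\frac1N\sum_j\nabla_\phi F_j(\phi,\theta_j)\Big\|^2\le\varsigma^2\quad\text{for all }\phi,\theta_1,\dots,\theta_N.$$

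**Corollary 1.** *For $s\in[1,3]$ and $N$ at most polynomial in $1/\epsilon$, the optimal speedup is*
$$\frac{K_s^*(1,\epsilon)}{K_s^*(N,\epsilon)}=\min\{N,\ \epsilon^{-2+2/s}\}\cdot\epsilon^{\pm o(1)}.$$

The rate $1/\sqrt{NK}$ for the squared gradient corresponds to $K=\epsilon^{-4}/N$. Up to subpolynomial factors, this many rounds suffice for (1) exactly when $N\le K^{3(s-1)/(s+3)}$. The threshold rises from a constant at $s=1$ to $K^{3/5}$ at $s=2$. At $s=3$ it reaches $K$, as for minibatch SGD on a single model.

**Remark 2.** The lower bounds are worst-case statements in high dimension. They do not cover oracles with additional structure, such as smooth individual sample losses. For $s>3$, Theorems 1 and 2 match when $N\le\epsilon^{-1-1/s}$ and leave a gap for larger $N$.

### 4.4 Intuitions and Proof Sketch

At accuracy $\epsilon$, the gradient agrees with a polynomial on balls of radius $r=\epsilon^{1/s}$. A descent path crosses about $1/(\epsilon r)$ such balls. In each ball, averaging the noise takes $1/(N\epsilon^2)$ rounds. Locating a head to within $r$ takes $r^{-2}$ rounds, whatever $N$ is. Multiplying gives the rate. The proofs overcome three obstacles.

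1) ***Only two noise moments.*** Higher powers of a head error may have infinite mean. Equations (2)–(4) probe at a fixed radius and multiply only independent errors.

2) ***Many steps per ball.*** We cannot spend $r^{-2}$ rounds on every step. Algorithm 1 measures short gradient increments with wide, cheap probes and reserves narrow probes for long increments.

3) ***Amplification and lucky workers.*** In the lower bound, each new descent direction is signaled through the heads. Smoothness forces this signal to pass through nearly linear couplings. A worker that finds a few head coordinates by luck could therefore scale them up and expose the signal. We construct a smooth coupling that passes small dense vectors unchanged but suppresses sparse vectors at all larger scales. After several layers of it, none of the $N$ workers is likely to get through early.

## 5 Conclusions

For smoothness order $s\in[1,3]$, learning a shared representation admits linear speedup up to about $\epsilon^{-2+2/s}$ workers. Beyond that point, the time needed to refit private heads sets the rate. The exact rate for $s>3$ remains open, as does the case of superpolynomially many workers when $s>1$.

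## Appendix A. Related Work

**Personalized Learning.** Pillutla et al. (2022) and Chen et al. (2023) study joint stationarity of shared and private variables. In the latter's full-participation bound, only the noise in the shared variables is divided by $N$. Mishchenko et al. (2023) work with minimized private variables. Niu et al. (2023) treat bilevel problems with private lower levels and Lipschitz Hessians, which include (1). Their leading term is $(\sigma_{\rm p}+\sigma_{\rm c}/\sqrt N)/\sqrt K$, where $\sigma_{\rm p}$ is the noise in the private variables. The linear speedup of Yang et al. (2022) is for a lower level common to all workers.

**Algorithmic Ideas.** Bias from many fitted nuisance parameters is the incidental parameter problem of Neyman and Scott (1948). Our correction is in the spirit of higher-order influence functions and orthogonalization (Robins et al. 2008; Bonhomme et al. 2024). High-order finite differences also appear in first-order bilevel methods (Wu et al. 2026a). The selection of $\theta_0$ is the device of Nemirovski and Yudin (1983). Extrapolated gradient queries give the rate $\epsilon^{-3-1/s}$ for one worker without heads (Arnold et al. 2019; Cutkosky and Mehta 2020; He 2024). Nested reference points are used by Zhou et al. (2020).

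**Lower Bounds.** We use the chains, random rotations and Bernoulli masks of Carmon et al. (2020) and Arjevani et al. (2023). The first term of Theorem 2 follows the $\epsilon^{-7/2}$ argument of Arjevani et al. (2020). Li et al. (2021) place auxiliary variables between the links of a chain. Tyurin (2025) limits speedup through communication costs, and defeats the luckiest worker by requiring several discoveries per link. In our model communication is free. The construction for Theorem 3 spreads a direction over many samples, as in recent finite-sum lower bounds (Peng et al. 2026; Wu et al. 2026b). To our knowledge, the construction of Appendix C.3 and the tight dependence on $N$ and $s$ are new.

## Appendix B. Proof of Theorem 1

**Lemma 1.** *The map $\theta_i^*$ is $(L/\mu)$-Lipschitz, $\nabla\Phi_i(\phi)=\nabla_\phi F_i(\phi,\theta_i^*(\phi))$, and $[\Phi_i]_s\le C$.*

*Proof.* The first two claims are standard consequences of strong convexity, and they imply the third for $s=1$. For $s>1$, write $F=F_i$. The implicit function theorem gives
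$$D\theta_i^*=-F_{\theta\theta}^{-1}F_{\theta\phi},\qquad\nabla^2\Phi_i=F_{\phi\phi}-F_{\phi\theta}F_{\theta\theta}^{-1}F_{\theta\phi}.$$
For $2\le k\le p+1$, it follows that $D^k\Phi_i$ is a finite sum of contractions of $F_{\theta\theta}^{-1}$ and derivatives of $F$ of orders $2,\dots,k$. Every factor is bounded and $\nu$-Hölder, which proves the claim. For later use, every term has a factor that is differentiated at least once in $\phi$. ∎

**Lemma 2.** *Let $\|\phi\|\le2/\beta$ and $r\in[\beta,r_0]$. Then $\mathrm{Grad}(\phi,r,B)$ uses $O(B\tau^2/r^2)$ stochastic gradients per worker, and*
$$\mathbb E\|\mathrm{Grad}(\phi,r,B)-\nabla\Phi(\phi)\|\le C\big(r^s+\beta^2+r/\sqrt{NB}\big).$$

*Proof.* Selecting $\theta_0$ costs $\tau^2b$ gradients. Equations (3) and (4) make a bounded number of calls to (2) and to Solve, each costing $O(\tau b)$. This gives the cost.

By independence, it suffices to show that one projected output has bias $O(r^s+\beta^2)$ and mean squared error $O(r^2)$ for $\nabla\Phi_i(\phi)$. Write $g(\theta)=\nabla F_i(\phi,\theta)$ and $\theta^*=\theta_i^*(\phi)$, and let $\|\cdot\|_2$ be the root mean square norm. By Assumption 3 and Lemma 1, $\|\theta^*\|$ and $\|\nabla\Phi_i(\phi)\|$ are at most $C/\beta$.

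*Step 1: the head.* The endpoint of each run satisfies
$$\mathbb E\|\theta-\theta^*\|^2\le(1-\mu/L)^{2\tau}\|\theta^*\|^2+\frac{\sigma^2}{\mu Lb}\le\frac{r^2}{36}$$
when $C_1$ is large. It is thus within $r/3$ of $\theta^*$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the endpoints are this close, except with probability $e^{-\tau/8}\le\beta^6$. In that case a qualifying endpoint exists, and every qualifying endpoint is within $r$ of $\theta^*$.

In Steps 2–4, condition on such a $\theta_0$. Put $e=\theta^*-\theta_0$ and $H=Dg_\theta(\theta_0)$, so that $\|e\|\le r$ and $\mu I\preceq H\preceq LI$.

*Step 2: derivatives.* Formula (2) is exact for the degree-$p$ Taylor polynomial of $g$ at $\theta_0$. The remainder is $O(r^s)$ at every probe. For fixed $v_l$, the error $\mathcal E=\hat D^k[v_1,\dots,v_k]-D^kg(\theta_0)[v_1,\dots,v_k]$ therefore satisfies
$$\|\mathbb E\mathcal E\|\le Cr^{s-k}\prod_l\|v_l\|,\qquad\|\mathcal E\|_2\le Cr^{-k}\big(r^s+b^{-1/2}\big)\prod_l\|v_l\|.\tag{5}$$
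Choose $r_0$ small and $C_1$ large so that $\|\mathcal E\|_2\le\mu\|v_1\|/2$ when $k=1$.

*Step 3: Solve.* For fixed $u$ we get $\|V_{t+1}\|_2\le(1-\frac\mu{2L})\|V_t\|_2+\|u\|/L$, so $\|V_t\|_2\le2\|u\|/\mu$. By (5),
$$\mathbb EV_{t+1}-H^{-1}u=(I-H/L)(\mathbb EV_t-H^{-1}u)+O(r^{s-1}\|u\|).$$
For large $C_1$ we have $(1-\mu/L)^\tau\le r^{s-1}$. Hence
$$\|\mathrm{Solve}(u)\|_2\le C\|u\|,\qquad\|\mathbb E\,\mathrm{Solve}(u)-H^{-1}u\|\le Cr^{s-1}\|u\|.\tag{6}$$

*Step 4: the recursion.* We claim that
$$\|E_a\|_2\le Cr,\qquad\|\mathbb EE_a-e\|\le Cr^{\min\{a,s\}}.$$
This holds for $a=1$. Assume it for $a$, put $\bar e=\mathbb EE_a$, and let $u$ be the argument of Solve in (3). Independence gives $\mathbb E\prod_{l\le k}\|E_a^{(l)}\|^2\le Cr^{2k}$. Together with (5) and $\|g_\theta(\theta_0)\|\le Lr$, this yields $\|u\|_2\le Cr$. Independence and multilinearity also give
$$\mathbb Eu=g_\theta(\theta_0)+\sum_{k=2}^p\frac1{k!}D^kg_\theta(\theta_0)[\bar e,\dots,\bar e]+O(r^s).$$
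Replacing $\bar e$ by $e$ changes the sum by $O(r\|\bar e-e\|)$. Taylor expansion of $g_\theta(\theta_0+e)=0$ then shows that
$$\mathbb Eu=-He+O(r\|\bar e-e\|+r^s).$$
Applying (6) conditionally on $u$ proves the claim for $a+1$.

In particular, $\|\mathbb EE_{p+1}-e\|\le Cr^s$. The same calculation for (4) gives
$$\|\mathbb EY-g_\phi(\theta^*)\|\le Cr^s,\qquad\|Y-g_\phi(\theta^*)\|_2\le Cr.$$

*Step 5: projection.* The target $g_\phi(\theta^*)=\nabla\Phi_i(\phi)$ has norm at most $\beta^{-2}/2$. Projection therefore does not increase the distance to it, and moves $Y$ by at most $2\beta^2\|Y-g_\phi(\theta^*)\|^2$. The failure event of Step 1 adds at most $2\beta^4$ to the bias and $4\beta^2\le4r^2$ to the mean squared error. ∎

**Proof of Theorem 1.** All points passed to Grad have norm at most $2/\beta$. All radii lie between $\beta^{1/s}/C\ge\beta$ and $r_0$. So Lemma 2 applies, conditionally on the past.

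If $\iota=J$, then $r\asymp\beta^{1/s}$. The expected error of $v_k$ is at most $C(r^s+\beta^2+r/J)\le C\beta$.

If $\iota<J$, then $\delta\le\iota\beta$ and $\delta/r\le\beta J^{s/(s-1)}/r_0\le C$. The weights in line 3 are therefore $O(\delta/r)$. They reproduce the increment of any polynomial of degree $p$ exactly. By Lemmas 1 and 2, the sum in line 3 estimates $\nabla\Phi(\phi_k)-\nabla\Phi(\phi_{k-\iota})$ with expected error at most
$$C\delta^s+C\frac\delta r\Big(r^s+\beta^2+\frac r\iota\Big)\le C\delta\Big(r^{s-1}+\frac1\iota\Big)+C\beta^2\le C\beta.$$

Passing from $k$ to $k-\iota$ deletes the lowest nonzero binary digit. After at most $\log_2J$ such moves we reach a multiple of $J$. Thus
$$\mathbb E\|v_k-\nabla\Phi(\phi_k)\|\le C\beta\log(1/\beta).$$
Since $\nabla\Phi$ is Lipschitz,
$$\Phi(\phi_{k+1})\le\Phi(\phi_k)-\beta\|\nabla\Phi(\phi_k)\|+2\beta\|v_k-\nabla\Phi(\phi_k)\|+C\beta^2.$$
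Summing gives $\mathbb E\|\nabla\Phi(\hat\phi)\|\le\Delta/(\beta T)+C\beta\log(1/\beta)\le\epsilon$.

Each value of $\iota$ occurs at most $2T/\iota$ times. These steps cost
$$\tilde O\big(\beta^{-2}\,\iota^{2/(s-1)-1}(1+\iota^2/N)\big)$$
gradients per worker. The part containing $1/N$ is largest at $\iota=J$, where it is $\tilde O(\beta^{-3-1/s}/N)$. The other part is largest at $\iota=J$ or $\iota=1$, where it is $\tilde O(\beta^{-1-3/s})$ or $\tilde O(\beta^{-2})$. There are $O(\log(1/\beta))$ values of $\iota$, and communication takes $O(D_{\mathcal G}T)$ rounds. ∎

## Appendix C. Proof of Theorem 2

After multiplying the losses by a constant, assume $\mu<1<L$. Below, $c>0$ is a sufficiently small constant. Constants $C$ do not depend on $c$, but the constants in $\asymp$ and $\Omega$ may.

Fix the following smooth functions.

- $\chi:\mathbb R\to[0,1]$ is even, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$.
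- $\ell(t)=\int_0^t\chi$, so that $|\ell|\le2$ and $\ell(t)=t$ on $[-1,1]$.
- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[1,\infty)$.

Say that $f$ has *size $A$ at scale $\eta\le1$* if $\|D^kf\|\le A\eta^{-k}$ for $0\le k\le p+2$. Sizes multiply under products, up to a constant. Interpolating the last two bounds gives
$$[f]_s\le2A\eta^{-s-1}.\tag{7}$$

### C.1 A chain routed through the heads

This subsection holds for all $s\ge1$. A *relay* is a smooth function $Z(u,w,y)$ on $\mathbb R\times\mathbb R\times\mathbb R^n$ with bounded gradient such that
$$[Z]_s\le Cc,\qquad Z(0,0,0)=0,\qquad\min_y\big\{\tfrac12\|y\|^2+Z(u,w,y)\big\}=0\ \text{ for all }u,w.$$
The last two conditions imply $\nabla Z(0,0,0)=0$.

Put $\lambda=2\epsilon$. Take a scale $\varrho\le1$ with $\lambda\le c\varrho^s$, and let $M=\lfloor c/(\lambda\varrho)\rfloor$. For $x\in\mathbb R^M$ and $y=(y_1,\dots,y_M)\in(\mathbb R^n)^M$, with $x_0:=\varrho$, define
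$$h(x)=-2\lambda\varrho\sum_{j=1}^M\Psi(x_{j-1}/\varrho)\big(2+\ell(x_j/\varrho)\big),\qquad G(x,y)=h(x)+\sum_{j=1}^MZ(x_{j-1},x_j,y_j).$$
Let $U\in\mathbb R^{d\times M}$ and $V_i\in\mathbb R^{d\times Mn}$ have orthonormal columns, and let $\rho(v)=\chi(\|v\|^2/R^2)v$. The losses are
$$F_i(\phi,\theta)=\frac{\lambda}{2\varrho}\|\phi\|^2+\frac12\|\theta\|^2+G\big(U^\top\rho(\phi),V_i^\top\rho(\theta)\big).\tag{8}$$

**Lemma 3.** *For large $R$, independent of $d$, these losses satisfy Assumptions 1 and 3, and all $\Phi_i$ coincide. If $x=U^\top\rho(\phi)$ has $x_M<\varrho$, then $\|\nabla\Phi(\phi)\|\ge\lambda$.*

*Proof.* By (7), the $j$-th summand of $G$, which we call link $j$, has $[\cdot]_s\le Cc$. The even links act on disjoint variables, and so do the odd links. A block-diagonal tensor of order at least two has norm equal to its largest block norm. Hence $[G]_s\le Cc$.

We have $\|D^k\rho\|\le CR^{1-k}$, and $\nabla G$ is bounded. So the last term of (8) has $[\cdot]_s\le Cc$ for large $R$. Since $\mu<1<L$, Assumption 1 follows.

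Let $y^*$ minimize $\frac12\|y\|^2+G(x,y)$. Then $\|y^*\|\le\sup\|\nabla G\|<R$, so $V_iy^*$ is a critical point of $F_i(\phi,\cdot)$. Therefore
$$\Phi_i(\phi)=\frac\lambda{2\varrho}\|\phi\|^2+h(U^\top\rho(\phi)).$$
We have $-8c\le h\le0$. Only link 1 contributes to $\nabla F_i(0,0)$, whose norm is thus at most $Cc$. This gives Assumption 3.

If $\|\phi\|\ge R$, then $\|\nabla\Phi\|\ge\lambda R/\varrho-C\sup\|\nabla h\|\ge\lambda$. Otherwise, take the least $j\ge1$ with $x_j<\varrho$. Link $j+1$ of $h$ is nonincreasing in $x_j$. So the derivative of $\Phi$ along the $j$-th column of $U$ is at most $\lambda\big(x_j/\varrho-2\chi(x_j/\varrho)\big)\le-\lambda$. ∎

The next lemma reduces arbitrary algorithms to a statement about supports.

**Lemma 4.** *Let $\tilde g(x,y;\xi)$ be an unbiased estimator of $\nabla G$ with variance at most $Cc$. Let $\xi_{i,t}$ be independent samples. Suppose they determine coordinate sets $\emptyset=S_{i,0}\subseteq\dots\subseteq S_{i,K}$, whose $x$-coordinates do not depend on $i$. Suppose that, with probability at least $3/4$, both of the following hold:*

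1. *The coordinate $x_M$ is not in $S_{i,K}$.*
2. *For all $i$ and $t\le K$, if $(x,y)$ is supported on $S_{i,t-1}$, then $\tilde g(x,y;\xi_{i,t})$ is supported on $S_{i,t}$.*

*Then $K_s^*(N,\epsilon)>K$.*

*Proof.* Let $(\tilde x,\tilde y)$ be $(x,y)$ with all entries of absolute value at most $\delta$ set to zero. With an independent $\xi_0\sim\mathrm{Bernoulli}(\delta)$, define
$$\hat g=\tilde g(\tilde x,\tilde y;\xi)+\frac{\xi_0}\delta\big(\nabla G(x,y)-\nabla G(\tilde x,\tilde y)\big).$$
This is unbiased for $\nabla G(x,y)$, and its variance is at most $Cc+C\delta M(n+1)$. Choose $\delta<\varrho$ so small that this is at most $Cc$ and $NK\delta\le1/24$.

At a query $(\phi,\theta)$, evaluate $\hat g$ at $(U^\top\rho(\phi),V_i^\top\rho(\theta))$ and return
$$\big(\lambda\phi/\varrho+D\rho(\phi)^\top U\hat g_x,\ \ \theta+D\rho(\theta)^\top V_i\hat g_y\big).$$
This oracle satisfies Assumption 2.

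Draw $U,V_1,\dots,V_N$ independently and uniformly. Fix the algorithm's random seed. Fix samples for which conditions 1 and 2 hold and every $\xi_0$ is zero. Consider an idealized run whose oracle, in round $t$, also zeroes the entries of $(\tilde x,\tilde y)$ outside $S_{i,t-1}$.

By condition 2, the transcript of this run through round $t$ depends only on the columns indexed by the sets $S_{i,t}$. So do the next queries and, when $t=K$, the output. Given those columns, any other column is uniform on a unit sphere in dimension at least $d-Mn$. Since $\|\rho\|^2\le2R^2$, the corresponding coordinate of a query or of the output exceeds $\delta$ in absolute value with probability at most $2R^2/(\delta^2(d-Mn))$.

For large $d$, a union bound shows that this never happens, except with probability $1/24$. In that case the real and idealized runs coincide, and the output has $|x_M|\le\delta<\varrho$. Lemma 3 now gives $\mathbb E\|\nabla\Phi(\hat\phi)\|\ge\frac23\lambda>\epsilon$. Averaging shows that the same holds for some fixed $U,V_1,\dots,V_N$. ∎

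The *frontier* of a point $(x,y)$ with $x_M=0$ is the least $j\ge1$ such that $x_j=\dots=x_M=0$ and $y_{j+1}=\dots=y_M=0$. At such a point all links after $j$ have zero gradient, and
$$\partial_{x_j}G=\partial_wZ(x_{j-1},0,y_j)-2\lambda\Psi(x_{j-1}/\varrho).\tag{9}$$
Each estimator $\tilde g$ below equals $\nabla G$ except where stated.

### C.2 The first term

Take $Z=0$, $n=1$ and $\varrho=(\lambda/c)^{1/s}$. At a point with frontier $j$, multiply $\partial_{x_j}G$ by $\xi/\pi$, where $\xi\sim\mathrm{Bernoulli}(\pi)$ and $\pi=\lambda^2/c$. By (9), the variance is at most $4c$.

Let $S_{i,t}=\{x_j:j\le J_t\}$, where $J_t$ counts the rounds up to $t$ in which some worker draws $\xi=1$. If $K\le M/(4N\pi)$, Markov's inequality gives $J_K<M$ with probability at least $3/4$. Both conditions of Lemma 4 hold on that event. Hence
$$K_s^*=\Omega\big(M/(N\pi)\big)=\Omega(\epsilon^{-3-1/s}/N).$$

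### C.3 A relay that suppresses sparse vectors

We may assume $\gamma<2/s$. Fix an integer $m\ge\max\{2,(\alpha+2)/\gamma\}$. Constants $C$ may now depend on $m$.

Let $\mathsf A$ be the adjacency matrix of the path on $m$ vertices, and put $\kappa=[(I-c\mathsf A)^{-1}]_{m1}$. The Neumann series gives $c^{m-1}\le\kappa\le2$. For an integer $z$, set
$$\zeta=z^{-1/2},\qquad\varrho=\zeta^{1/(s-1)},\qquad n=mz.$$
Choose the largest $z$ for which $2\lambda/(c\kappa)\le c\varrho^s$. Then $\lambda\le c\varrho^s$ and $\zeta\varrho=\varrho^s\asymp\epsilon$.

In this subsection $y\in\mathbb R^n$ is a single block. Split its coordinates into $m$ *layers* of size $z$. Let $(Py)_l$ be $\zeta$ times the sum of layer $l$. The rows of $P$ are orthonormal, and its columns have norm $\zeta$. Scalar functions act on vectors coordinatewise, and $\mathbf e_l$ denotes a standard basis vector.

**Lemma 5.** *There is a smooth map $q:\mathbb R^n\to\mathbb R^m$ with the following properties.*

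1. *The function $Q(y)=\frac12\chi(\|y\|^2)\,q(y)^\top\mathsf Aq(y)$ satisfies $[Q]_s\le C$.*
2. *If $\|y\|_\infty\le\varrho$, then $q(y)=Py$.*
3. *Suppose $\|y\|_\infty\le2$ and $y$ has fewer than $m$ nonzero entries. Then $\|q(y)\|\le4m\varrho^s$, and $q(y)_l=0$ if layer $l$ of $y$ is zero. At a zero coordinate $e$ of layer $l$, we have $\partial_eq(y)=\zeta\mathbf e_l$.*

*Proof.* Let $\omega(t)=t(\chi(t/2)-\chi(t))$, which is supported on $1\le|t|\le4$. Let $\psi(t)=1-\chi(2t)$, which equals $1$ for $|t|\ge1$. Define
$$\mathcal T(y)=\chi\Big(\frac1m\sum_e\psi(y_e)^2\Big)\,P\omega(y).$$
On the support of the first factor, $\sum_e\psi(y_e)^2\le2m$. There the gradient of this sum has norm at most $C$, and its higher derivatives are bounded diagonal tensors. Moreover, at most $2m$ entries of $y$ lie in the support of $\omega$. Hence $\mathcal T$ has size $C\zeta$ at scale $1$.

Let $\eta_0$ be the power of two in $[\varrho,2\varrho)$. Start from $q^{(2)}(y)=Py$. For $\eta=1,\frac12,\dots,\eta_0$, set
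$$q^{(\eta)}(y)=q^{(2\eta)}(y)-\chi\big(\|q^{(2\eta)}(y)\|^2/\eta^2\big)\,\eta\,\mathcal T(y/\eta),\tag{10}$$
and let $q=q^{(\eta_0)}$.

*Property 1.* We show by induction that $\|D^kq^{(\eta)}\|\le2\eta^{1-k}$ for $1\le k\le p+2$. This holds for $\eta=2$. If it holds at all earlier scales, the cutoff in (10) has size $C$ at scale $\eta$. The increment $q^{(\eta)}-q^{(2\eta)}$ then has size $C\zeta\eta$ at scale $\eta$, with $C$ independent of $\eta$. Summing the increments gives
$$\|D^k(q^{(\eta)}-q^{(2)})\|\le C\zeta\log(2/\varrho)\,\eta^{1-k}\le\eta^{1-k},$$
because $\zeta=\varrho^{s-1}$ and $\varrho$ is small. This closes the induction.

Replacing $q^{(2\eta)}$ by $q^{(\eta)}$ in the formula for $Q$ changes it by
$$\tfrac12\chi(\|y\|^2)\,\big(q^{(\eta)}+q^{(2\eta)}\big)^\top\mathsf A\big(q^{(\eta)}-q^{(2\eta)}\big).$$
On the support of the last factor, $\|q^{(2\eta)}\|\le\sqrt2\,\eta$. The change therefore has size $C\zeta\eta^2$ at scale $\eta$. By (7),
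$$[Q]_s\le C+C\zeta\sum_\eta\eta^{1-s}\le C+C\zeta\varrho^{1-s}\le C.$$

*Property 2.* If $\|y\|_\infty\le\varrho$, then $\omega(y/\eta)=0$ at every scale.

*Property 3.* Suppose $\|y\|_\infty\le2$ and $y$ has at most $m$ nonzero entries. We claim that
$$q^{(\eta)}(y)=P\big(y\,\chi(y/\eta)\big).\tag{11}$$
This holds for $\eta=2$. If it holds for $2\eta$, then $\|q^{(2\eta)}(y)\|\le4m\zeta\eta\le\eta$. The cutoff in (10) and the cutoff in $\mathcal T$ then both equal $1$, and (11) follows from the definition of $\omega$.

Taking $\eta=\eta_0$ gives the first two assertions. If $y$ has fewer than $m$ nonzero entries, (11) remains valid when one zero coordinate is varied. Differentiating gives the third assertion. ∎

Put $A(u)=\frac{2\lambda}{c\kappa}\Psi(u/\varrho)$, so that $0\le A\le c\varrho^s$. Define
$$Z_0(u,w,y)=-cQ(y)-A(u)\,\varrho\,\ell\big((Py)_1/\varrho\big)-c\,\ell(w)\,\chi(\|y\|^2)\,(Py)_m,$$
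$$W(u,w)=\min_y\big\{\tfrac12\|y\|^2+Z_0(u,w,y)\big\},\qquad Z=Z_0-W.$$

**Lemma 6.** *The function $Z$ is a relay. If layer $m$ of $y$ is zero, then $\partial_wZ(u,0,y)=2\lambda\Psi(u/\varrho)$.*

*Proof.* The middle term of $Z_0$ has size $Cc\varrho^{s+1}$ at scale $\varrho$. The last term has size $Cc$ at scale $1$. By Lemma 5 and (7), $[Z_0]_s\le Cc$, so the minimization defining $W$ is strongly convex.

Apply the proof of Lemma 1 with $(u,w)$ in place of $\phi$. Each term of $D^kW$, for $2\le k\le p+1$, contains a derivative of $Z_0$ of order at least two. Hence $[W]_s\le Cc$. The gradients of $Z_0$ and $W$ are bounded.

At $w=0$, consider the point
$$y^*=A(u)P^\top(I-c\mathsf A)^{-1}\mathbf e_1.$$
Its norm is at most $2c\varrho^s<\varrho$. Near it, Lemma 5 gives $Z_0=-\frac c2(Py)^\top\mathsf APy-A(u)(Py)_1$. Since $PP^\top=I$, the point $y^*$ is critical and is thus the minimizer. By the envelope theorem,
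$$\partial_wW(u,0)=-c(Py^*)_m=-c\kappa A(u)=-2\lambda\Psi(u/\varrho).$$
When layer $m$ of $y$ is zero, $\partial_wZ_0=0$, which gives the stated identity.

Finally, $y^*=0$ at $u=0$, so $Z(0,0,0)=0$. The minimum in the definition of a relay is zero by construction. ∎

### C.4 The second term

Use the relay of Lemma 6. Consider a point with frontier $j$ whose block $y_j$ has fewer than $m$ nonzero entries. At a zero coordinate $e$ in layer $l$ of this block, Lemma 5 gives
$$\partial_eG=-c\zeta\,\chi(\|y_j\|^2)\,\big(\mathsf Aq(y_j)\big)_l-\zeta A(x_{j-1})\,\chi\big((Py_j)_1/\varrho\big)\mathbf 1_{\{l=1\}}.\tag{12}$$
Thus $|\partial_eG|\le Cc\zeta\varrho^s$.

At such points, multiply each of these partial derivatives by $\xi_e/\pi$. Here the $\xi_e$, $e\in[n]$, are independent $\mathrm{Bernoulli}(\pi)$ variables, and $\pi=\varrho^{2s}$. The estimator is unbiased, and its variance is at most $Cc^2n\zeta^2\le Cc$.

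Divide $K=Mt_0$ rounds into $M$ phases of length
$$t_0=\Big\lfloor\frac{(4NM)^{-1/m}}{m\varrho^2}\Big\rfloor.$$
Since $NM\le\epsilon^{-\alpha-2}$, we have $t_0=\Omega(\epsilon^{-2/s+\gamma})$.

Let $X_{ij}$ be the set of coordinates $e$ for which worker $i$ draws $\xi_e=1$ at least once in phase $j$. Since $n\pi=m\varrho^2$,
$$\Pr(|X_{ij}|\ge m)\le(nt_0\pi)^m\le\frac1{4NM}.$$
With probability at least $3/4$, every $X_{ij}$ therefore has fewer than $m$ elements. Work on this event, and let $l_{ij}\le m$ be the first layer that $X_{ij}$ misses.

For $t$ in phase $j$, let $S_{i,t}$ consist of:

- the coordinates $x_1,\dots,x_{j-1}$;
- all coordinates of $y_1,\dots,y_{j-1}$;
- the coordinates of $y_j$ that lie in $X_{ij}$ and in a layer before $l_{ij}$.

These sets increase with $t$ and never contain $x_M$. To apply Lemma 4, it suffices to show that a point supported on $S_{i,t}$ receives an answer supported on $S_{i,t}$.

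The frontier of such a point is at most $j$. If it is less than $j$, only the first $j-1$ links contribute, and the claim holds. If it equals $j$, then $y_j$ has fewer than $m$ nonzero entries, and its layers $l_{ij},\dots,m$ are zero. The remaining coordinates are handled as follows.

- The entry at $x_j$ is zero by (9) and Lemma 6.
- In a layer $l>l_{ij}$, expression (12) is zero, because $l\ge2$ and the adjacent layers are zero.
- In a layer $l\le l_{ij}$, every coordinate outside $S_{i,t}$ lies outside $X_{ij}$, so it is multiplied by $\xi_e=0$.

Lemma 4 gives
$$K_s^*>Mt_0=\Omega\big(\epsilon^{-1-1/s}\cdot\epsilon^{-2/s+\gamma}\big).$$
Together with Appendix C.2, this proves Theorem 2. ∎

## Appendix D. Proof of Theorem 3

**Upper bound.** The function $f=\frac1N\sum_iF_i(\phi,\theta_i)$ is $L$-smooth for the squared norm $\|\phi\|^2+\frac1N\sum_i\|\theta_i\|^2$. Its gradient in this norm is $(\nabla_\phi f,(\nabla_\theta F_i)_i)$, and its initial gap is at most $\Delta'=\Delta+\Delta^2/(2\mu)$.

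Run $T$ steps of SGD on $f$ with step size $1/L$ and batches of size $b$ at each worker. At a uniformly random iterate, the expected squared gradient norm is at most $2L\Delta'/T+\sigma^2/b$ (Ghadimi and Lan 2013). By Lemma 1 and strong convexity,
$$\|\nabla\Phi(\phi)\|\le\|\nabla_\phi f\|+\frac L{\mu N}\sum_i\|\nabla_\theta F_i(\phi,\theta_i)\|.$$
Taking $T$ and $b$ of order $\epsilon^{-2}$ gives $O(\epsilon^{-4})$ rounds.

**Lower bound.** Use Appendix C.1 with
$$r=\lambda/c,\qquad\varrho=r/c,\qquad n=2\lfloor c^2/r^2\rfloor,\qquad v=n^{-1/2}(1,\dots,1).$$
Put $a(u)=\Psi(2u/\varrho)$ and
$$Z(u,w,y)=-r\varrho\,a(u)\,\ell\big(\langle v,y\rangle/\varrho\big)+\frac{r^2}2a(u)^2+2\lambda r\,\Psi(u/\varrho)\,\ell(w/r)\Big(1-\chi\big(8\|y/r-v\|^2\big)\Big).$$
The gradient of $Z$ is bounded, $\|\nabla^2Z\|\le Cc$, and $Z(0,0,0)=0$.

Whenever $\Psi(u/\varrho)\ne0$, we have $a(u)=1$. So the last term vanishes for $y$ near $ra(u)v$. This point is therefore critical for the strongly convex function $\frac12\|y\|^2+Z$, and the value there is zero. Hence $Z$ is a relay.

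Consider a point with frontier $j$ whose block $y_j$ has at most $n/2$ nonzero entries. Then $\|y_j/r-v\|^2\ge1/2$, so the last cutoff vanishes nearby. By (9),
$$\partial_{x_j}G=0,\qquad\nabla_{y_j}G=-r\,a(x_{j-1})\,\chi\big(\langle v,y_j\rangle/\varrho\big)\,v.$$
At such points, replace the final factor $v$ by $\sqrt n\,\mathbf e_\xi$, with $\xi$ uniform on $[n]$. The estimator is unbiased, and its variance is at most $r^2n\le2c^2$.

Use $M$ phases of $n/2$ rounds. In phase $j$, let $S_{i,t}$ contain $x_1,\dots,x_{j-1}$, the blocks $y_1,\dots,y_{j-1}$, and the at most $n/2$ coordinates of $y_j$ that worker $i$ draws in this phase. Both conditions of Lemma 4 hold with probability one, for every $N$. Hence
$$K_1^*>Mn/2=\Omega(\epsilon^{-4}).$$

Finally, $|\partial_{x_j}G|\le Cr$ everywhere, and $Mr^2\le c$. So $\|\nabla_\phi F_i-\lambda\phi/\varrho\|^2\le Cc$ for every worker at every point. Taking $Cc\le\varsigma^2$ gives bounded variability. ∎

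## Appendix E. Proof of Corollary 1

For $s=1$, apply Theorem 3. For $1<s\le3$, we have $\epsilon^{-2}\le\epsilon^{-1-3/s}$. Theorem 1 with $D_{\mathcal G}=1$ and Theorem 2 with arbitrarily small $\gamma$ then give
$$K_s^*(N,\epsilon)=\Big(\frac{\epsilon^{-3-1/s}}N+\epsilon^{-1-3/s}\Big)\epsilon^{\pm o(1)}.$$
At $N=1$ the first term dominates, because $3+1/s\ge1+3/s$. Dividing the two expressions proves the corollary. ∎
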